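\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\swap}{\mathsf{swap}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\vac}{\mathsf{vacancy}}
\newcommand{\plain}{\mathsf{plain}}
\newcommand{\Eval}{\mathrm{Eval}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A quasi-polynomial lower bound for classical spectral density estimation on graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
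We ask how many local queries are needed to estimate the spectral density of a graph without short cycles. On general graphs, Li, Liao and Yang showed that Wasserstein--$1$ error $\eps$ costs $2^{\Omega(1/\eps)}$ classical queries but only $\widetilde O(\eps^{-3})$ quantum queries. Their hard instances hide the answer in the cycles of the graph. We prove that a superpolynomial gap remains when there is no cycle to find. Every classical estimator needs $2^{\Omega(\log^2(1/\eps)/\log\log(1/\eps))}$ queries on sufficiently large bipartite graphs of maximum degree three and arbitrarily large girth. The exponent is optimal up to the $\log\log$ factor, since $2^{O(\log^2(1/\eps))}$ queries suffice once the girth exceeds a constant times $1/\eps$.

We then apply the construction to counting. Approximating the logarithm of the number of matchings of a sufficiently large $n$-vertex graph of maximum degree $\Delta$, to within $n\Delta^{-1/8}$, takes $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ classical queries in the worst case. A quantum algorithm needs only $\poly(\Delta)$ queries.
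\end{abstract}

\maketitle

\section{Introduction}

Sparse random graphs look like trees around almost every vertex. The spectrum of such a graph is governed by a scalar recursion along its edges, known as the cavity equation \cite{AAT73,RPKT08,BL10}. The recursion is easy to iterate when the whole graph is in memory. This paper asks whether its average outcome can be found after reading only a few vertices.

For a simple unweighted graph $G$ on $n$ vertices, let $A_G$ and $D_G$ be its adjacency and degree matrices. If $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $N_G=D_G^{-1/2}A_GD_G^{-1/2}$, the \emph{spectral density} of $G$ is
\[
 \rho_G=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\]
An \emph{$\eps$-approximation} is a probability measure within Wasserstein--$1$ distance $\eps$ of $\rho_G$. In the \emph{local access model}, one query returns a uniform vertex, the degree of a given vertex, or its $i$-th neighbor. In the quantum version, queries may be made in superposition. All query bounds below are worst-case bounds over graphs of every size.

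\subsection{Local access on graphs of large girth.}
Cohen-Steiner, Kong, Sohler and Valiant \cite{CKSV18} compute an $\eps$-approximation with $2^{O(1/\eps)}$ queries. Exponential lower bounds were first proved for algorithms that only observe random walks \cite{JMSS23,PWYY26}. Li, Liao and Yang \cite{LLY26} then proved a $2^{\Omega(1/\eps)}$ bound for all classical algorithms, and gave a quantum algorithm with $\widetilde O(\eps^{-3})$ queries.

The graphs in \cite{LLY26} are quotients of the hypercube by a hidden self-dual code. An algorithm learns nothing about the code until it closes a cycle that the code has created. It is therefore natural to suspect that hidden cycles are the only obstacle, and that the problem has polynomial classical complexity when the girth is large. Two facts support this suspicion. All $d$-regular graphs of large girth have almost the same spectral density. Forests of bounded degree need only $\poly(1/\eps)$ queries, because a partition oracle \cite{KSS21} cuts them into small pieces.

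Our main result shows that the suspicion is false.

\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$ and let $L$ be any positive integer. Suppose a randomized algorithm in the local access model outputs an $\eps$-approximation with probability at least $2/3$ on every bipartite graph of maximum degree at most $3$ and girth at least $L$. Then on some such graph it makes at least
\[
 2^{\,c\log^2(1/\eps)/\log\log(1/\eps)}
\]
queries.
\end{theorem}

The girth may be far larger than the number of queries, so that everything the algorithm sees is a forest. We know of no earlier superpolynomial lower bound in this regime. To show how little room is left in the exponent, we also give an algorithm.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for $0<\eps<1/2$, a randomized algorithm with $2^{C\log^2(1/\eps)}$ local queries outputs an $\eps$-approximation with probability at least $2/3$ on every graph of girth at least $C/\eps$. No bound on the degrees is needed.
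\end{theorem}

Thus removing short cycles reduces the quantum advantage of \cite{LLY26} from exponential to quasi-polynomial, but does not make it polynomial. Table~\ref{tab:results} lists the bounds.

\begin{table}[ht]
\centering
\caption{Query bounds for an $\eps$-approximation that do not depend on $n$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{lllll}
\hline
 & Reference & Queries & Model & Graphs\\
\hline
Upper bound & \cite{CKSV18} & $2^{O(1/\eps)}$ & classical & all\\
Lower bound & \cite{LLY26} & $2^{\Omega(1/\eps)}$ & classical & girth $4$\\
Upper bound & \cite{LLY26} & $\widetilde O(\eps^{-3})$ & quantum & all\\
\hline
Lower bound & Theorem~\ref{thm:lower} & $2^{\Omega(\log^2(1/\eps)/\log\log(1/\eps))}$ & classical & degree $\le3$, any girth\\
Upper bound & Theorem~\ref{thm:upper} & $2^{O(\log^2(1/\eps))}$ & classical & girth $\ge C/\eps$\\
\hline
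\end{tabular}
\end{table}

\subsection{Counting matchings.}
Let $Z(G)$ be the number of matchings of $G$, of all sizes. Lelarge and Zhou \cite{LZ14} estimate $\ln Z(G)$ to within $\eps n$ with $(1/\eps)^{\widetilde O(\sqrt\Delta)}$ queries on graphs of maximum degree $\Delta$, and prove a lower bound of $\Omega(\eps^{-2})$. We show that no classical algorithm is polynomial in both $\Delta$ and $1/\eps$.

\begin{theorem}\label{thm:matchings}
Let $\Delta$ be sufficiently large. Consider the task of estimating $\ln Z(G)$ to within $n\Delta^{-1/8}$, with probability at least $2/3$, on graphs of maximum degree at most $\Delta$. Every classical algorithm needs $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ local queries in the worst case. There is a quantum algorithm with $\poly(\Delta)$ local queries.
\end{theorem}

This is a superpolynomial quantum query speedup for a sum of nonnegative terms, with no promise on the input other than the degree bound.

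\subsection{Comparison with earlier techniques.}
Zero eigenvalues of a tree can encode the value of a Boolean formula \cite{FGG08}. Zhan, Kimmel and Hassidim \cite{ZKH12} found formulas of depth $D$ that, under a promise on the input, take $\poly(D)$ quantum queries and $D^{\Omega(\log\log D)}$ classical queries. Such a tree is hard only near its root. The root has negligible weight in $\rho_G$, and the spectral density of the tree is easy to estimate, as noted above.

For Theorem~\ref{thm:lower}, an inverse-polynomial fraction of all eigenvalues must move, and by an inverse-polynomial distance. We use a random graph with hidden types, as in lower bounds for maximum matching \cite{BRR23}, and we control its small eigenvalues through the cavity equation, as in \cite{BLS11}. A change in the nullity is not enough by itself, since the affected eigenvalues could remain extremely close to zero. The new ingredient is a system of \emph{swaps} and \emph{gates}. It hides a change behind $\Theta(K^2/\log K)$ layers, each of which doubles the query bound, while keeping a spectral gap of $e^{-O(K)}$.

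\section{Preliminaries}\label{sec:prelim}

We use the dual form of the Wasserstein distance: $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$.

\begin{definition}
For a real symmetric matrix $H$ and an index $v$, the \emph{local spectral measure} $\mu_{H,v}$ is given by $\int f\,d\mu_{H,v}=f(H)_{vv}$. The average of $\mu_{H,v}$ over $v$ is the eigenvalue distribution of $H$.
\end{definition}

\begin{proposition}\label{prop:local}
Let $H$ be supported on the edges of a graph, with $\|H\|\le\Lambda$. Let $H'$ be its principal submatrix on the ball of radius $R$ around $v$. Then $W_1(\mu_{H,v},\mu_{H',v})=O(\Lambda/R)$.
\end{proposition}

\begin{proof}
Both measures live on $[-\Lambda,\Lambda]$ and have the same first $R$ moments. By Jackson's theorem \cite{Riv69}, every $1$-Lipschitz function on this interval is uniformly within $O(\Lambda/R)$ of a polynomial of degree at most $R$.
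\end{proof}

Suppose that $H$ is supported on the edges of a finite rooted tree. Let $H_u$ be its restriction to the subtree below $u$, including $u$. For $\Im z>0$, put $g_u(z)=((H_u-z)^{-1})_{uu}$. Then $\Im g_u>0$ and $|g_u|\le1/\Im z$. The Schur complement formula gives the cavity equation
\begin{equation}\label{eq:cavity}
 g_u(z)=-\Bigl(z+\sum_{v\text{ child of }u}H_{uv}^2\,g_v(z)\Bigr)^{-1}.
\end{equation}
If $H$ is an adjacency matrix, $o$ is the root and $\eta>0$, then $g_u(i\eta)=iy_u$, where
\begin{equation}\label{eq:realcavity}
 y_u=\Bigl(\eta+\sum_{v\text{ child of }u}y_v\Bigr)^{-1},
 \qquad
 \eta y_o=\int\frac{\eta^2}{\eta^2+x^2}\,d\mu_{H,o}(x).
\end{equation}

We need two more standard facts. If an $n$-vertex graph has an independent set $\cI$, then $A_G$ has nullity at least $2|\cI|-n$. If $X_1,\ldots,X_k$ are i.i.d.\ in $[0,M]$ with mean $\bar x$, then for $0<\zeta<1$ the Chernoff bound gives
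\begin{equation}\label{eq:chernoff}
 \Pr\Bigl[\sum_jX_j<(1-\zeta)k\bar x\Bigr]\le\exp\bigl(-\zeta^2k\bar x/(2M)\bigr).
\end{equation}

\section{A quasi-polynomial lower bound in the classical model}\label{sec:lower}

We construct two random bipartite graphs $G_0,G_1$ of large degree, and reduce the degree to three at the end. Each edge carries a hidden word over $\{-1,0,1\}$, and the first nonzero symbol of the word is its sign. The signs determine a large independent set, and hence many zero eigenvalues. The only visible feature of either graph is that a few vertices have been isolated, according to a rule that reads only coordinate $1$.

A \emph{swap} moves a symbol to a neighboring coordinate without changing the sign. Swaps carry the effect of the isolated vertices to every coordinate, and this opens a spectral gap. They also carry information back to coordinate $1$. A \emph{gate} destroys that information by overwriting a coordinate. Frequent overwriting would normally close the gap. A gate avoids this by acting only when some of its edges have a nonzero symbol $K$ coordinates earlier. Those edges absorb the damage, and an exploration that passes along the other edges does not notice the gate.

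\subsection{Construction of the hard instance.}
Let $K$ be a sufficiently large integer and let $d\ge e^{100K}$ be an integer. All inequalities in this section are asserted for large $K$, uniformly in $d$. Put
\[
 \alpha=\frac{6\ln K}{K},\qquad a=10\alpha,\qquad
 \ell=\Bigl\lfloor\frac{K}{2\alpha}\Bigr\rfloor=\Theta\Bigl(\frac{K^2}{\log K}\Bigr),\qquad m=2\ell,
\]
and define the rates
\[
 r=e^{-2K},\qquad s_i=re^{-\alpha i},\qquad \gamma_i=K^{-4}s_i,\qquad \kappa=e^{-4K}.
\]
Since $\alpha m\le K$ and $e^{\alpha K}=K^6$,
\begin{equation}\label{eq:rates}
 s_i\ge e^{-3K}\quad(i\le m),\qquad\qquad \gamma_{i-K}=K^2s_i.
\end{equation}

A \emph{random symbol} equals $1$ and $-1$ with probability $a/2$ each, and equals $0$ otherwise. A \emph{word} is an element of $\{-1,0,1\}^m$, and $\pi$ is the law of $m$ independent random symbols. The \emph{depth} $h(\omega)$ of a nonzero word is the position of its first nonzero symbol, and its \emph{sign} is that symbol. We call the word \emph{positive} or \emph{negative} accordingly. The zero word is neither.

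Every vertex has a color $\chi\in\{1,-1\}$ and $d$ ports. Its \emph{private data} consist of the following independent objects: a random symbol $c$; for each port $j$, a fair bit $\xi_j$ and a random symbol $c_j$; and a \emph{mark}.

\begin{definition}[The local rule]\label{def:rule}
Fix $b\in\{0,1\}$. Given a \emph{base word} $\omega$, the word $\omega^{(j)}$ on port $j$ in model $b$ equals $\omega$, except for the change prescribed by the mark.
\begin{itemize}[leftmargin=2em]
\item $\vac$, with probability $r$. There is no change. The vertex is called \emph{vacant} if $\omega_1=\chi$.
\item $\swap(i)$ for $1\le i<m$, with probability $s_i$. If $\xi_j=1$ and $\omega_i\omega_{i+1}=0$, exchange coordinates $i$ and $i+1$.
\item $\gate(i)$ for $1\le i\le m-K$, with probability $\gamma_i$. If $\xi_j=1$, replace coordinate $i$ by $c$. In addition, if $\chi\in\{\omega_i,c\}$, replace coordinate $i+K$ by $c_j$, whatever the value of $\xi_j$.
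\item $\leak$, with probability $\kappa$. If $b=1$ and $\xi_j=1$, replace coordinate $\ell$ by $c$.
\item $\plain$, with the remaining probability. There is no change.
\end{itemize}
\end{definition}

The two models differ only at leaks. The probability $\varrho$ that the mark is not $\plain$ satisfies $\varrho\le r+2r/\alpha+\kappa\le Ke^{-2K}$.

\begin{lemma}\label{lem:exchange}
Let $\omega\sim\pi$. Conditionally on the mark, the sequence $(\omega,\omega^{(1)},\ldots,\omega^{(d)})$ is exchangeable. Hence each port word has law $\pi$ and is independent of the mark. Given one port word, the mark and the other port words are distributed as in the local rule with that word as base word.
\end{lemma}

\begin{proof}
We describe the law of the $d+1$ words symmetrically. For a swap, the exchange map $S$ is an involution that preserves $\pi$. Draw $\omega'\sim\pi$, and let each of the $d+1$ positions choose between $\omega'$ and $S\omega'$ by a fair coin.

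For $\gate(i)$, draw two independent random symbols, and let each position choose one of them for coordinate $i$ by a fair coin. If one of the two symbols is $\chi$, draw coordinate $i+K$ separately for each position. Otherwise draw it once for all positions. Draw every other coordinate once for all positions. A leak in model $1$ is described in the same way, with $\ell$ in place of $i$ and without the step for coordinate $i+K$.

In each case the first word has law $\pi$, and given it the other words follow Definition~\ref{def:rule}. For the remaining marks all the words coincide.
\end{proof}

To form $G_b$, fix an integer $L\ge3$ and a large even $n$. Take $n/2$ vertices of each color, with independent private data and independent base words of law $\pi$. For each word, choose a uniformly random maximal pairing between the ports of color $1$ and the ports of color $-1$ that carry this word. The pairs are the edges. Delete every edge that lies on a cycle of length less than $L$, including parallel edges, and delete every edge at a vacant vertex. The result is a simple bipartite graph with girth at least $L$ and maximum degree at most $d$.

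The \emph{tree process} is the following idealized exploration. A \emph{root} has a base word of law $\pi$ and $d$ free ports. Following a free port exposes a new \emph{child} of the opposite color. The base word of the child is the word on that port, and the child has $d-1$ free ports. All private data and all root words are independent.

\begin{lemma}\label{lem:limit}
Fix $K,d,L,q$. Consider an adaptive procedure that exposes at most $q$ vertices of the paired structure, each either by name or by following a port. As $n\to\infty$, the joint law of their marks and port words converges in total variation to its law in the tree process. With probability $1-o(1)$, the procedure meets no unpaired port and no edge on a cycle of length less than $L$, and no new edge leads to an exposed vertex.
\end{lemma}

\begin{proof}
The \emph{type} of a vertex, meaning its mark and its port words, takes finitely many values. By the law of large numbers the type frequencies in each color converge to their probabilities. Every port word has law $\pi$, so only $o(n)$ ports are unpaired.

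Reveal the pairing one edge at a time. Up to an error $o(1)$, a port with word $\omega$ leads to a uniform port of the opposite color with word $\omega$. The owner of that port is new with probability $1-o(1)$, and Lemma~\ref{lem:exchange} gives the limiting law of its type. The unexposed names of one color are exchangeable, so a new vertex chosen by name has the limiting law of a root. For the claim about short cycles, apply the same argument to the procedure that also exposes the ball of radius $L$ around each of these vertices.
\end{proof}

By symmetry, the name of a new neighbor and the number of its return port are uniform among the available choices. They carry no information about $b$.

\subsection{Spectral separation.}
Let $\cI$ consist of the vacant vertices and of the vertices whose port words all have sign $-\chi$, where $\chi$ is the color of the vertex. Let $\cC$ be the set of all other vertices. The two ends of an edge have opposite colors and the same word, so $\cI$ is independent in $G_b$. Put
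\[
 \delta=\tfrac18\kappa a^2(1-a)^\ell.
\]
Since $e^{-6K}\le(1-a)^\ell\le2e^{-5K}$, we have
\begin{equation}\label{eq:delta}
 \delta\ge e^{-11K},\qquad (1-a)^{m-2}\le e^{-K/2}\delta.
\end{equation}
The goal of this subsection is the following statement.

\begin{proposition}\label{prop:separation}
There is a number $\theta=\theta(K,d)$ such that, for every $L$ and all sufficiently large even $n$, each of the following holds with probability at least $0.98$.
\begin{enumerate}[label=(\alph*)]
\item In $G_0$ we have $2|\cI|-n\ge(\theta+\delta)n$.
\item The matrix $A_{G_1}$ has at most $\theta n$ eigenvalues in $[-e^{19K},e^{19K}]$.
\end{enumerate}
\end{proposition}

We prove (b) by bounding the solution of \eqref{eq:realcavity} in expectation. Set
\[
 \eta=e^{-10K}\sqrt d,\qquad \zeta=e^{-4K},\qquad k=d-1,
\]
and define
\[
 U(\omega)=\frac{\eta}{\zeta d}\,e^{2\alpha h(\omega)}\quad\text{if $\omega$ is positive},
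 \qquad U(\omega)=\infty\quad\text{otherwise}.
\]
We use the convention $1/\infty=0$. The finite values of $U$ differ by factors of at most $e^{2K}$, and they satisfy
\begin{equation}\label{eq:U}
 \eta\le\zeta d\,U(\omega),\qquad e^{-16K}\le\eta\,U(\omega)\le e^{-14K}.
\end{equation}

Fix a positive base word $\omega$, and let $\cD$ denote the pair (mark, $c$). Given $\cD$, the port words are i.i.d. Let $\omega'$ be one of them. Define
\[
 f_-=\Bigl(\E\Bigl[\frac{U(\omega')}{U(\omega)}\Bigm|\cD\Bigr]\Bigr)^{-1}\ \text{ for color }-1,
 \qquad
 f_+=\Bigl(\E\Bigl[\frac{U(\omega)}{U(\omega')}\Bigm|\cD\Bigr]\Bigr)^{-1}\ \text{ for color }1,
\]
except that $f_+=0$ if the vertex is vacant. A vertex of color $-1$ with a positive base word is never vacant. Write $F_\pm(\omega)=\E f_\pm$.

\begin{lemma}\label{lem:drift}
Let $\omega$ be positive. Then $0\le f_\pm\le2$, and $f_\pm=1$ when the mark is $\plain$. In particular $|F_\pm(\omega)-1|\le\varrho$. Moreover,
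\[
 F_-(\omega)-F_+(\omega)\ge K^{-2}e^{-3K}.
\]
\end{lemma}

\begin{proof}
Let $h=h(\omega)$. Suppose that $U(\omega')/U(\omega)$ equals $1$ when $\xi_j=0$ and equals $t\in(0,\infty]$ when $\xi_j=1$. Then $f_-=2/(1+t)$ for color $-1$, and $f_+=2/(1+1/t)$ for color $1$. We go through the marks.

\emph{Vacancy.} We have $f_-=1$. Also $f_+=0$ if $h=1$, and $f_+=1$ otherwise.

\emph{Swaps.} For $\swap(h-1)$ we have $t=e^{-2\alpha}$, so $f_--f_+=2\tanh\alpha$. For $\swap(h)$ we have $t\in\{1,e^{2\alpha}\}$, so $f_--f_+\ge-2\tanh\alpha$. All other swaps have $t=1$.

\emph{Gates with $i\ge h$, and leaks.} If $i>h$, then $\gate(i)$ changes neither sign nor depth. At $\gate(h)$ and at a leak, the ports with $\xi_j=0$ keep the sign and depth of $\omega$. So $f_\pm\in[0,2]$ and $f_--f_+\ge-2$.

\emph{Gates with $i<h$.} Here $\omega_i=0$. Put $t=e^{-2\alpha(h-i)}$. If $c=0$, nothing changes.

If $c=1$, the ports with $\xi_j=1$ are positive of depth $i$. For color $-1$ the other ports keep the word $\omega$, so $f_-=2/(1+t)\ge2-2t$. For color $1$ the other ports may be overwritten, but the ports with $\xi_j=1$ alone give $f_+\le2t$.

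If $c=-1$, the ports with $\xi_j=1$ are negative, so $f_-=0$. For color $1$ the other ports keep the word $\omega$, so $f_+=2$.

The values $c=1$ and $c=-1$ are equally likely, and the constant terms cancel:
\[
 \E[f_--f_+\mid\gate(i)]\ge\frac a2(2-4t)-\frac a2\cdot2\ge-2t.
\]

We now add the contributions. When $h=1$, the vacancy contributes $r\ge2s_0\tanh\alpha$ and takes the place of $\swap(h-1)$. Since $\gamma_ie^{-2\alpha(h-i)}=K^{-4}s_he^{-\alpha(h-i)}$,
\begin{align*}
 F_-(\omega)-F_+(\omega)
 &\ge2(s_{h-1}-s_h)\tanh\alpha-2K^{-4}s_h\sum_{j\ge0}e^{-\alpha j}-2\kappa\\
 &\ge s_h\Bigl(\alpha^2-\frac{4}{\alpha K^4}\Bigr)-2\kappa
 \ \ge\ K^{-2}e^{-3K}.
\end{align*}
The last step uses $\alpha\ge6/K$ and \eqref{eq:rates}.
\end{proof}

Let $A^\circ$ be the adjacency matrix of the subgraph of $G_b$ formed by the edges between $\cI$ and $\cC$. We follow the recursion \eqref{eq:realcavity} for this subgraph in the tree process.

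Consider a vertex of color $1$ with a positive base word $\omega$ and $k$ children. We define a value $Y_t(\omega)$ at this vertex. Put $Y_0=0$. Put $Y_{t+1}=0$ if the vertex is vacant, and otherwise
\begin{equation}\label{eq:Y}
 Y_{t+1}=\Bigl(\eta+\sum_{j=1}^kX_j\Bigr)^{-1},
 \qquad
 X_j=\mathbf 1[\text{child $j$ lies in }\cI]\cdot\Bigl(\eta+\sum_{l=1}^kY_t^{(j,l)}\Bigr)^{-1}.
\end{equation}
Here a vacant child is omitted from the sum, and $Y_t^{(j,l)}$ is the value at the $l$-th child of child $j$. Thus $X_j\ne0$ exactly when the word $\omega^{(j)}$ leading to child $j$ and the $k$ words $\omega^{(j,l)}$ leaving it are all positive. In that case the grandchildren again have color $1$ and positive base words, so the definition makes sense.

\begin{lemma}\label{lem:super}
For every $t\ge0$ and every positive $\omega$, we have $\E Y_t(\omega)\le U(\omega)$.
\end{lemma}

\begin{proof}
We use induction on $t$. The function $(x_0,x_1,\ldots)\mapsto(\sum_j1/x_j)^{-1}$ is concave and nondecreasing on positive vectors. Hence $Y_{t+1}$ is a concave nondecreasing function of the $Y_t^{(j,l)}$. Condition on the private data of the vertex and its children. By Jensen's inequality and the induction hypothesis, $\E Y_{t+1}$ does not decrease if we replace $X_j$ by
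\[
 \bar X_j=\mathbf 1[\omega^{(j)}\text{ is positive}]\cdot\Bigl(\eta+\sum_{l=1}^kU(\omega^{(j,l)})\Bigr)^{-1}.
\]

Suppose that $\omega^{(j)}$ is positive, and condition also on the pair $\cD$ of child $j$. Convexity of $1/x$ and the first inequality in \eqref{eq:U} bound the conditional mean of $\bar X_j$ from below by $f_-/((1+\zeta)dU(\omega^{(j)}))$. Therefore
\[
 \E[\bar X_j\mid\omega^{(j)}]\ge\frac{F_-(\omega^{(j)})}{(1+\zeta)\,d\,U(\omega^{(j)})}.
\]

Now condition on the pair $\cD$ of the top vertex, and assume that this vertex is not vacant. The $\bar X_j$ are i.i.d. Let $\bar x$ be their mean. If the mark is $\plain$, then $\omega^{(j)}=\omega$. For the other marks we use $F_-(\omega^{(j)})\ge1-\varrho\ge F_-(\omega)/(1+3\varrho)$. In both cases
\[
 \frac1{\bar x}\le(1+\zeta)\,d\,U(\omega)\,\frac{f_+}{F_-(\omega)}\,
 \bigl(1+3\varrho\,\mathbf 1[\text{the mark is not }\plain]\bigr).
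\]
In particular $\bar x\ge1/(4kU(\omega))$, while $\bar X_j\le e^{2K}/(kU(\omega))$. By \eqref{eq:chernoff}, the sum of the $\bar X_j$ is at least $(1-\zeta)k\bar x$, except with probability at most $\exp(-\zeta^2ke^{-2K}/8)\le\exp(-e^K)$. On the exceptional event we use the trivial bound $1/\eta\le e^{16K}U(\omega)$. Averaging over $\cD$ gives
\[
 \frac{\E Y_{t+1}(\omega)}{U(\omega)}
 \le\frac{(1+\zeta)d}{(1-\zeta)k}\cdot\frac{F_+(\omega)+6\varrho^2}{F_-(\omega)}+e^{16K}\exp(-e^K)
 \le1-\tfrac12K^{-2}e^{-3K}+O(K^2e^{-4K}),
\]
by Lemma~\ref{lem:drift}. The right side is less than $1$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $B$ be the $\cC\times\cI$ block of $A_{G_1}$. For all sufficiently large even $n$,
\[
 \E\operatorname{tr}\bigl[\eta^2(\eta^2+BB^{\mathsf T})^{-1}\bigr]\le\frac{\delta n}{2000}.
\]
\end{lemma}

\begin{proof}
The trace is the sum over $v\in\cC$ of $\int\eta^2(\eta^2+x^2)^{-1}d\mu_{A^\circ,v}$. By Proposition~\ref{prop:local}, we may restrict $A^\circ$ to the ball of radius $2t-1$ around $v$, with an error per vertex that tends to $0$ as $t\to\infty$, uniformly in $n$. By Lemma~\ref{lem:limit} and \eqref{eq:realcavity}, it suffices to prove
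\[
 \E\bigl[\eta y_o\mathbf 1[o\in\cC]\bigr]\le\delta/4000
\]
for every $t$, where $o$ is a root of the tree process and $y_o$ is computed on this ball. Negating all colors and symbols preserves the model, so assume that $o$ has color $1$.

Let $J$ be the number of positive ports of $o$. Suppose that $o\in\cC$ and that port $j$ has a positive word $\omega$. Dropping the term of port $j$ from \eqref{eq:realcavity} can only increase $y_o$. The resulting quantity is the one in \eqref{eq:Y}, and by Lemma~\ref{lem:exchange} it has the law of $Y_t(\omega)$ given $\omega$. Summing over $j$, Lemma~\ref{lem:super} and \eqref{eq:U} give
\[
 \E\bigl[J\,\eta y_o\mathbf 1[o\in\cC]\bigr]\le d\,e^{-14K}.
\]

Given the base word and $\cD$, each port word is a function of $(\xi_j,c_j)$. So the ports are positive independently, with a common probability that is either $0$ or at least $a/4$. By \eqref{eq:chernoff}, $\Pr[0<J<ad/8]\le e^{-ad/32}$.

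If $J=0$ and $o\in\cC$, then some port carries the zero word. The base word then vanishes outside two coordinates determined by the mark. This has probability at most $(1-a)^{m-2}$. Since $\eta y_o\le1$,
\[
 \E\bigl[\eta y_o\mathbf 1[o\in\cC]\bigr]\le\frac8a\,e^{-14K}+e^{-ad/32}+(1-a)^{m-2}.
\]
By \eqref{eq:delta}, this is at most $\delta/4000$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Let $p_b$ be the probability that a vertex lies in $\cC$ in model $b$. Only leaks contribute to $p_1-p_0$. In model $0$, a leak lies in $\cI$ exactly when its first port has sign $-\chi$. In model $1$, the first port has sign $-\chi$ with the same probability. However, with probability at least $\frac12(1-a)^{\ell-1}(a/2)^2$, the first port has sign $-\chi$ and the second has sign $\chi$. Hence $p_1\ge p_0+\delta$.

Put $\theta=1-2p_0-\frac54\delta$. For large $n$ we have $\bigl||\cC|-p_bn\bigr|\le\delta n/8$ with probability at least $0.99$. Since $2|\cI|-n=n-2|\cC|$, this proves (a).

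For (b), apply Markov's inequality to Lemma~\ref{lem:trace}. With probability at least $0.99$, at most $\delta n/10$ eigenvalues of $BB^{\mathsf T}$ are below $\eta^2$. Let $A_\cC$ be the $\cC\times\cC$ block of $A=A_{G_1}$, and put $\Lambda=e^{10K}\sqrt d$. As $\operatorname{tr}A_\cC^2\le dn$, at most $e^{-20K}n$ eigenvalues of $A_\cC$ exceed $\Lambda$ in modulus. Intersecting the two corresponding spectral subspaces gives $S\subseteq\mathbb R^\cC$ with $\dim S\ge|\cC|-\delta n/4$ and
\[
 \|B^{\mathsf T}f\|\ge\eta\|f\|,\qquad |f^{\mathsf T}A_\cC f|\le\Lambda\|f\|^2\qquad(f\in S).
\]

Let $\tau=\Lambda/\eta^2\ge1/\eta$. For $f\in S$, let $x_\pm$ equal $f$ on $\cC$ and $\pm\tau B^{\mathsf T}f$ on $\cI$. Since $\cI$ is independent,
\[
 \pm x_\pm^{\mathsf T}Ax_\pm\ge2\tau\|B^{\mathsf T}f\|^2-\Lambda\|f\|^2\ge\tau\|B^{\mathsf T}f\|^2,
 \qquad
 \|x_\pm\|^2\le2\tau^2\|B^{\mathsf T}f\|^2.
\]
By the min--max principle, $A$ has at least $\dim S$ eigenvalues of each sign whose modulus is at least $1/(2\tau)=\frac12e^{-30K}\sqrt d>e^{19K}$. The number of remaining eigenvalues is at most
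\[
 n-2\dim S\le n-2\Bigl(p_0+\delta-\frac\delta8-\frac\delta4\Bigr)n=\theta n.\qedhere
\]
\end{proof}

\subsection{Indistinguishability via lazy evaluation.}

\begin{lemma}\label{lem:indist}
Suppose that an adaptive algorithm exposes at most $q$ vertices of the tree process, and is told for each of them whether it is vacant. Then the total variation distance between its transcripts in models $0$ and $1$ is at most $q\,2^{K+2-\ell}$.
\end{lemma}

\begin{proof}
We answer the algorithm in model $0$ while revealing as little randomness as possible, in the spirit of information percolation \cite{LS16} and lazy sampling \cite{AJ22}. Write $\omega^v$ for the base word of $v$. A vertex is \emph{open} once all its private data have been read, and \emph{closed} before that.

\medskip\noindent\emph{The evaluation procedure.}
When $v$ is exposed, test whether its mark is $\vac$, and open it if so. Then call $\Eval(v,1)$. This determines whether $v$ is vacant.

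The procedure $\Eval(v,i)$ returns $\omega^v_i$. A repeated call returns the stored answer. If $v$ is a root, the procedure reads the symbol. Otherwise let $w$ be the parent of $v$, let $j$ be the port of $w$ that leads to $v$, and let $\chi,c,\xi_j,c_j$ refer to $w$. Marks whose index is out of range are ignored below.
\begin{enumerate}[leftmargin=2em]
\item If $w$ is closed, perform an \emph{$i$-test} at $w$. The test returns one bit. It is positive if the mark is $\swap(i-1)$, $\swap(i)$ or $\gate(i-K)$, or if the mark is $\gate(i)$ and $\xi_j=1$. If the test is positive, open $w$.
\item If $w$ is open, has mark $\gate(i-K)$ and has $c=\chi$, return $c_j$. We call this a \emph{stop}.
\item Otherwise call $\Eval(w,i)$. If $w$ was opened in step 1 of the present call and has mark $\swap(i-1)$, $\swap(i)$ or $\gate(i-K)$, make the \emph{extra call} $\Eval(w,i-1)$, $\Eval(w,i+1)$ or $\Eval(w,i-K)$, respectively. Then compute $\omega^v_i$ from the local rule.
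\end{enumerate}

The information needed in step 3 is available. If $w$ is closed, the negative test shows that $\omega^v_i=\omega^w_i$. If $w$ is an open swap, both of its coordinates were evaluated at $w$ when it was opened. If $w$ is an open $\gate(i-K)$ with $c\ne\chi$, it was opened by an $i$-test or an $(i-K)$-test, and either way $\Eval(w,i-K)$ was called at that time. In all other cases only $\omega^w_i$ and the private data of $w$ are needed.

Every test concerns the private data of one vertex. Given the entire history, the data of a closed vertex $w$ therefore have their original law, conditioned on the event $\mathcal E_w$ that all tests made at $w$ so far were negative. This event includes the mark $\plain$, so $\Pr[\mathcal E_w]\ge1/2$.

\medskip\noindent\emph{Counting the calls.}
An \emph{$i$-trace} is a maximal chain of calls $\Eval(v,i),\Eval(w,i),\ldots$ in which each call makes the next. A trace is begun by an exposure, if $i=1$, or by an extra call. Each vertex causes at most one extra call. Thus the expected number $t_i$ of $i$-traces is at most $2q$.

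Call an $i$-test \emph{fresh} if it is the first $i$-test at its vertex, and let $n_i$ be the expected number of fresh $i$-tests. A negative $i$-test rules out $\swap(i-1)$, $\swap(i)$ and $\gate(i-K)$. So only fresh tests lead to extra calls. A test finds any given mark with conditional probability at most twice its original probability. For $i\ge2$ this gives
\begin{equation}\label{eq:t}
 t_i\le2s_{i-1}n_{i-1}+2s_in_{i+1}+2\gamma_in_{i+K},
\end{equation}
where $n_j=t_j=0$ for $j>m$.

If an $i$-test at $w$ is not fresh, then $\Eval(w,i)$ has already been answered, and the trace goes no further than $w$. Hence each trace performs at most one test that is not fresh.

Let $i>K$. We divide the fresh $i$-tests into two classes. The first class consists of those at a vertex that has already had two or more $(i-K)$-tests. By the previous paragraph, the expected size of this class is at most $t_{i-K}$.

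Now consider a fresh $i$-test at a vertex $w$ that has had at most one $(i-K)$-test. Let $j'$ be the port used in that test, or any port if there was no such test. The event
\[
 \{\text{the mark is }\gate(i-K),\ \ c=\chi,\ \ \xi_{j'}=0\}
\]
is contained in $\mathcal E_w$, because only $i$-tests and $(i-K)$-tests can detect this mark. So the present test leads to a stop with conditional probability at least $a\gamma_{i-K}/4$. Each trace has at most one stop, and therefore
\begin{equation}\label{eq:n}
 n_i\le\frac{4}{a\gamma_{i-K}}\,t_i+t_{i-K}\qquad(i>K).
\end{equation}

\medskip\noindent\emph{Solving the inequalities.}
Substitute \eqref{eq:n} into \eqref{eq:t}, and use \eqref{eq:rates} and $a\ge60/K$. For $K+2\le i\le m$ we obtain
\[
 t_i\le\frac{t_{i-1}+t_{i+1}}K+Kt_{i+K}+2r\,(t_{i-1-K}+t_{i+1-K}+t_i).
\]
Let $M=\max_i2^it_i$. For these values of $i$,
\[
 2^it_i\le M\Bigl(\frac3K+K2^{-K}+2r\,(2^{K+1}+2^{K-1}+1)\Bigr)\le\frac M2,
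\]
since $r=e^{-2K}$. The maximum is therefore attained at some $i\le K+1$, and $M\le2^{K+2}q$. In particular, coordinate $\ell$ is ever evaluated with probability at most $t_\ell\le q\,2^{K+2-\ell}$.

Finally, couple the two models by giving them the same root words and private data. Their local rules differ only in the formula for coordinate $\ell$. If that coordinate is never evaluated, then by induction every value returned by $\Eval$ is also correct in model $1$. The two transcripts then coincide.
\end{proof}

\subsection{Reduction to degree three.}
Let $G$ be a graph on $n$ vertices, in which the edges at each vertex occupy distinct ports from $\{1,\ldots,d\}$. Form $G'$ by replacing each vertex $v$ with a path $v_0,v_1,\ldots,v_{4d}$, and attaching the edge at port $j$, if there is one, to $v_{4j}$. All degrees of $G'$ lie between $1$ and $3$. Its girth is at least that of $G$, and it is bipartite if $G$ is.

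\begin{lemma}\label{lem:degree}
Let $\beta=1/(600d^4)$. If $\cI$ is independent in $G$, then $N_{G'}$ has nullity at least $2|\cI|-n$. The number of eigenvalues of $N_{G'}$ in $[-\beta,\beta]$ is at most the number of eigenvalues of $A_G$ in $[-1,1]$.
\end{lemma}

\begin{proof}
Take the even positions on the paths of vertices in $\cI$, and the odd positions on all other paths. This set is independent in $G'$, and its size exceeds that of its complement by $2|\cI|-n$. This proves the first claim.

For a vector $x$ on $G'$, put $\bar x(v)=x(v_0)$ and $u=A_{G'}x$, and let $e(v)=\sum_p|u(v_p)|$. Then $\|e\|\le\sqrt{5d}\,\|u\|$. The equations at the odd positions of a path give
\[
 |x(v_{2p})-(-1)^p\bar x(v)|\le e(v).
\]
Add the equations at $v_0,v_2,\ldots,v_{2p}$ with alternating signs. The path terms cancel, apart from $(-1)^px(v_{2p+1})$, which is absent when $p=2d$. Every external neighbor enters with a plus sign. Taking first $p=2d$ and then arbitrary $p$, we get the entrywise bounds
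\[
 |A_G\bar x|\le(I+A_G)e,\qquad
 \max_p|x(v_p)|\le\bigl((I+A_G)(|\bar x|+e)\bigr)(v).
\]
With $\Gamma=10d^2$, these imply
\[
 \|A_G\bar x\|\le\Gamma\|u\|,\qquad\|x\|\le\Gamma(\|\bar x\|+\|u\|).
\]

Let $V$ be the spectral subspace of $N_{G'}$ for $[-\beta,\beta]$, and let $x\in D_{G'}^{-1/2}V$. Then $\|u\|\le3\beta\|x\|=\|x\|/(2\Gamma^2)$. It follows that $\|x\|\le2\Gamma\|\bar x\|$ and $\|A_G\bar x\|\le\|\bar x\|$. So $x\mapsto\bar x$ is injective on this subspace, and the min--max principle for $A_G^2$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $L\ge3$. Choose $K=\lfloor\ln(1/\eps)/512\rfloor$ and $d=\lceil e^{100K}\rceil$. Suppose that the algorithm always makes at most $Q$ queries. Run it on $G_b'$ for large $n$, with path neighbors listed first in every adjacency list.

Let $f(x)=\max(0,\beta-|x|)$. By Proposition~\ref{prop:separation} and Lemma~\ref{lem:degree}, each of the inequalities
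\[
 \int f\,d\rho_{G_0'}\ge\frac{\beta(\theta+\delta)}{4d+1},
 \qquad
 \int f\,d\rho_{G_1'}\le\frac{\beta\theta}{4d+1}
\]
holds with probability at least $0.98$. The two bounds differ by at least $e^{-11K}/(3000d^5)>2\eps$. Since $f$ is $1$-Lipschitz, the output identifies $b$ with probability at least $0.98\cdot\frac23>0.65$ in either model. The two laws of the output are therefore at total variation distance at least $0.3$.

A query at $v_p$ can be answered by exposing $v$ and at most one of its neighbors, and learning whether they are vacant. Letting $n\to\infty$, Lemmas~\ref{lem:limit} and~\ref{lem:indist} give $2Q\cdot2^{K+2-\ell}\ge0.3$. As $\ell=\Theta(K^2/\log K)$, the theorem follows.
\end{proof}

\section{A quasi-polynomial-query classical algorithm}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The algorithm estimates $g_u(z)$ while moving $z$ toward the real axis. Each halving of $\Im z$ is done by extrapolating noisy values of an analytic function, a standard device (see \cite{DT19}). The accuracy lost in this step is restored by a Monte Carlo correction of the residual, an idea that goes back to \cite{Hal62}.

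\subsection{Estimating the resolvent of a tree.}
Fix $0<\eta\le10^{-3}$. Let $H$ be supported on the edges of a rooted tree, with $\|H\|\le1$. Assume that the tree has depth at most $1/\eta$, and that each vertex has at most $1/\eta$ children. A \emph{probe} at $u$ lists its children $v$ and the entries $H_{uv}$. Note that $\sum_vH_{uv}^2\le1$.

A \emph{$(y,\sigma)$-estimator} takes any vertex $u$ and any $z$ with $\Im z\ge y$, and returns $g_u(z)$ to within $\sigma$ with probability at least $0.9$. Taking medians of real and imaginary parts, $O(\log(1/p))$ calls give error at most $2\sigma$ with probability at least $1-p$.

\begin{lemma}\label{lem:extrapolate}
Let $y\ge\eta$. A $(y,\eta^{16})$-estimator can be implemented with $\eta^{-O(1)}$ calls to a $(2y,\eta^{60})$-estimator.
\end{lemma}

\begin{proof}
Let $s=\Im z$ and $F(w)=g_u(z+7is+6sw)$. The function $F$ is holomorphic on $|w|\le5/4$ and is bounded there by $2/\eta$. We want $F(w_*)$ for $w_*=-7i/6$. Points with $|w|=1$ correspond to imaginary parts at least $2s$.

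Put $\sigma=\eta^{60}$ and $M=\lceil\log_{5/4}(1/\sigma)\rceil$. Estimate $F$ to within $2\sigma$ at all $M$-th roots of unity, with total failure probability at most $0.1$. Interpolate by a polynomial $\widehat P$ of degree less than $M$, and return $\widehat P(w_*)$.

Let $P$ be the Taylor polynomial of $F$ of degree $M-1$. By Cauchy's estimates, $|F-P|$ is at most $\frac{10}\eta(4/5)^M$ on the unit circle and at most $\frac{30}\eta(14/15)^M$ at $w_*$. By discrete Fourier inversion, every coefficient of $\widehat P-P$ has modulus at most $2\sigma+\frac{10}\eta(4/5)^M$. The error is therefore at most
\[
 6\Bigl(\frac76\Bigr)^M\Bigl(2\sigma+\frac{10}\eta\Bigl(\frac45\Bigr)^M\Bigr)+\frac{30}\eta\Bigl(\frac{14}{15}\Bigr)^M
 \le\frac{100}\eta\Bigl(\frac{14}{15}\Bigr)^M\le\frac{100}\eta\,\sigma^{0.3}\le\eta^{16}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:newton}
Let $y\ge\eta$ and $\sigma\le\eta^{16}$. A $(y,\sigma^{3/2})$-estimator can be implemented with $\sigma^{-O(1)}$ probes and calls to a $(y,\sigma)$-estimator.
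\end{lemma}

\begin{proof}
Restrict to the subtree below the input vertex $o$. First suppose that we have fixed numbers $\widetilde g_u$ with $|\widetilde g_u-g_u|\le2\sigma$ for all $u$. With sums over the children of $u$, define
\[
 \widehat g_u=-\Bigl(z+\sum_vH_{uv}^2\widetilde g_v\Bigr)^{-1},
 \qquad
 V_u=\sum_vH_{uv}^2(\widetilde g_v-\widehat g_v).
\]
Then $\Im\widehat g_u>0$ and $|\widehat g_u|\le2/\eta$. By \eqref{eq:cavity}, $|\widehat g_u-g_u|\le4\sigma/\eta^2$, so $|V_u|\le6\sigma/\eta^2\le\eta/2$. By construction,
\begin{equation}\label{eq:perturbed}
 -1/\widehat g_u=z+V_u+\sum_vH_{uv}^2\widehat g_v.
\end{equation}

Define $\psi_o=\widehat g_o$, and $\psi_v=-H_{uv}\widehat g_v\psi_u$ for each child $v$ of $u$. Let $V$ be the diagonal matrix with entries $V_u$. Equation \eqref{eq:perturbed} gives $(H-V-z)\psi=e_o$, and hence $\|\psi\|\le2/\eta$. The matrix $R=(H-z)^{-1}$ is symmetric and satisfies $Re_o=\psi-RV\psi$. Using this identity twice,
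\[
 g_o=\widehat g_o-\sum_u\psi_u^2V_u+\psi^{\mathsf T}VRV\psi.
\]
The last term has modulus at most $144\sigma^2/\eta^7\le\sigma^{3/2}/2$.

We estimate the sum by a random walk from $o$. At $u$, the walk halts with probability $|\widehat g_u|^2\Im(z+V_u)/\Im\widehat g_u$. It moves to the child $v$ with probability $|\widehat g_u|^2H_{uv}^2\Im\widehat g_v/\Im\widehat g_u$. Taking imaginary parts in \eqref{eq:perturbed} shows that these numbers sum to $1$. The walk halts at $u$ with total probability
\[
 p_u=|\psi_u|^2\,\Im(z+V_u)/\Im\widehat g_o.
\]
So $\psi_u^2V_u/p_u$ is an unbiased estimate of the sum, of modulus at most $24\sigma/\eta^4\le1$. The average over $O(\sigma^{-3})$ walks is within $\sigma^{3/2}/2$ of the sum with probability at least $0.95$.

These walks read $\sigma^{-O(1)}$ of the values $\widetilde g_u$. Compute each one when it is first needed, by a median of fresh calls, and store it. Choose the number of repetitions so that all values read are accurate with probability at least $0.95$. For the analysis, draw such a median independently at every vertex in advance, and replace the inaccurate ones by exact values. The argument above applies to the corrected values, and the actual run agrees with the corrected run unless it reads an inaccurate value.
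\end{proof}

\begin{proposition}\label{prop:resolvent}
There is an $(\eta,\eta)$-estimator that uses $2^{O(\log^2(1/\eta))}$ probes.
\end{proposition}

\begin{proof}
Returning $0$ is a $(y,\eta^{60})$-estimator whenever $y\ge\eta^{-60}$. One application of Lemma~\ref{lem:extrapolate} and four of Lemma~\ref{lem:newton} halve $y$ and restore the accuracy $\eta^{60}$, since $16(3/2)^4\ge60$. This multiplies the cost by $\eta^{-O(1)}$. After $O(\log(1/\eta))$ rounds we reach $y=\eta$.
\end{proof}

\subsection{Recovering the spectral density.}
Write $S_\mu(z)=\int(x-z)^{-1}d\mu(x)$.

\begin{lemma}\label{lem:stability}
Let $\mu,\nu$ be probability measures on $[-1,1]$. If $|S_\mu-S_\nu|\le\sigma$ on the segment $[-2,2]+i\eta$, then $W_1(\mu,\nu)\le4\sqrt\eta+2\sigma$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz on $[-1,1]$ with $f(0)=0$. Extend it to a $1$-Lipschitz function supported on $[-2,2]$, with $|f|\le1$. For the Poisson kernel $P(x)=\eta/(\pi(x^2+\eta^2))$ we have $\|f-f*P\|_\infty\le\int\sqrt{2|x|}\,P(x)\,dx=2\sqrt\eta$. Moreover,
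\[
 \Bigl|\int f*P\,d(\mu-\nu)\Bigr|=\frac1\pi\Bigl|\int f(x)\,\Im(S_\mu-S_\nu)(x+i\eta)\,dx\Bigr|\le2\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=\lceil32/\eps^2\rceil$. Obtain $H$ from $N_G$ by zeroing the rows and columns of all vertices of degree greater than $\Delta$. The truncation lemma of \cite[Section~4.1]{LLY26}, which follows \cite{JKMSS24}, states that this moves the eigenvalue distribution by at most $\sqrt{2/\Delta}\le\eps/4$ in $W_1$.

Let $\mu_v$ be the local spectral measure at $v$ of the restriction of $H$ to the ball of radius $R$ around $v$. Let $\mu$ be the average of the $\mu_v$. By Proposition~\ref{prop:local}, some $R=O(1/\eps)$ gives $W_1(\mu,\rho_G)\le\eps/2$. If the girth exceeds $2R+1$, all these balls are trees.

Let $\eta$ be a small constant times $\eps^2$. After discarding edges of weight zero, Proposition~\ref{prop:resolvent} applies to each ball, and a probe costs $O(\Delta)$ queries. By averaging over $\eta^{-O(1)}$ uniform vertices, estimate $S_\mu$ to within $2\eta$ at every point of a grid of mesh $\eta^3$ in $[-2,2]+i\eta$. With enough repetitions, all these estimates are accurate with probability at least $2/3$.

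Output any finitely supported probability measure $\nu$ on $[-1,1]$ whose transform is within $3\eta$ of all the estimates. Such a measure exists, as one sees by rounding $\mu$ to a grid of mesh $\eta^3$. Both transforms are $\eta^{-2}$-Lipschitz on the segment, so $|S_\mu-S_\nu|\le7\eta$ there. Lemma~\ref{lem:stability} gives $W_1(\nu,\mu)\le\eps/2$.
\end{proof}

\section{Query bounds for counting matchings}\label{sec:matchings}

Let $Z(G,\lambda)=\sum_M\lambda^{|M|}$, where the sum is over all matchings. Let $T_v$ be the tree of simple paths of $G$ that start at $v$, and let $\nu_v$ be the local spectral measure of its adjacency matrix at the root. Suppose a matching is drawn with probability proportional to $\lambda^{|M|}$. Godsil's identity \cite{God81} states that $v$ is unmatched with probability $\int(1+\lambda x^2)^{-1}d\nu_v$. The expected size of the matching is $\lambda\,\partial_\lambda\ln Z(G,\lambda)$, so integration gives
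\begin{equation}\label{eq:godsil}
 \ln Z(G,\lambda)=\frac12\sum_v\int\ln(1+\lambda x^2)\,d\nu_v(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:matchings}]
\emph{Classical lower bound.}
Take $d=\Delta-1$ and $K=\lfloor(\ln d)/100\rfloor$. Then $d\ge e^{100K}$ and $\delta\ge\Delta^{-0.11}$. Let $G^+$ be obtained from $G$ by attaching a new leaf to every vertex. A vertex that is unmatched within $G$ may or may not be matched to its leaf, so $Z(G^+)=2^nZ(G,1/4)$. By \eqref{eq:godsil},
\begin{equation}\label{eq:difference}
 \frac{\ln Z(G^+)-\ln Z(G)}n=\frac1n\sum_v\int\phi\,d\nu_v,
 \qquad \phi(x)=\frac12\ln\frac{4+x^2}{1+x^2}.
\end{equation}
The function $\phi$ is Lipschitz, $\phi(0)=\ln2$, and $0\le\phi(x)\le\min(\ln2,\,2/x^2)$.

If $G$ has girth at least $L$, then $G$ and $T_v$ agree within any distance less than $L/2-1$ of $v$. By Proposition~\ref{prop:local}, we can fix $L$ so large that \eqref{eq:difference} is within $\delta/20$ of $\frac1n\operatorname{tr}\phi(A_G)$. On the events of Proposition~\ref{prop:separation}, this normalized trace is at least $(\theta+\delta)\ln2$ for $G_0$, and at most $\theta\ln2+2e^{-38K}$ for $G_1$. So the values of \eqref{eq:difference} in the two models are separated by a fixed interval of length $\delta/2$.

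Run the estimator on $G_b$ and on $G_b^+$, taking the median of a constant number of runs each time. This gives \eqref{eq:difference} to within $3\Delta^{-1/8}<\delta/4$, and identifies $b$ with probability at least $0.9$. With neighbors listed in port order, a query to either graph is answered by exposing at most $d+1$ vertices and learning which are vacant. By Lemmas~\ref{lem:limit} and~\ref{lem:indist}, the number of queries is
\[
 \Omega\bigl(2^{\ell-K}/\Delta\bigr)=\Delta^{\Omega(\log\Delta/\log\log\Delta)}.
\]

\emph{Quantum upper bound.}
Put $\sigma=\Delta^{-1/8}$. The function $\frac12\ln(1+x^2)$ is $1$-Lipschitz, and is at most $\Delta$ on $[-\Delta,\Delta]$. By Proposition~\ref{prop:local}, cutting $T_v$ at a depth $R=O(\Delta/\sigma)$ changes $\nu_v$ by at most $\sigma/4$ in $W_1$.

Name the vertices of the truncated tree by sequences of at most $R$ port numbers. Give a zero row and column to each sequence that does not describe a simple path. The resulting matrix is $\Delta$-sparse, and any row can be listed reversibly with $O(R+\Delta)$ graph queries. Sparse Hamiltonian simulation \cite{BACS07} implements its evolution for time $t$, with error $\sigma'$, using $\poly(\Delta,R,t,1/\sigma')$ queries. Phase estimation \cite{CEMM98}, started from the root, therefore samples with $\poly(\Delta)$ queries from a law on $[-\Delta,\Delta]$ that is within $\sigma/2$ of $\nu_v$ in $W_1$.

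Average $\frac12\ln(1+x^2)$ over $\poly(\Delta)$ such samples, choosing a fresh uniform vertex $v$ each time. By \eqref{eq:godsil} and Hoeffding's inequality, the average is within $\sigma$ of $\frac1n\ln Z(G)$ with probability at least $2/3$.
\end{proof}

\section{Discussion and open directions}

On graphs of girth at least $C/\eps$, the logarithm of the classical query complexity of spectral density estimation lies between constant multiples of $\log^2(1/\eps)/\log\log(1/\eps)$ and $\log^2(1/\eps)$. We have not closed this gap. In our construction the $\log\log$ factor arises because the rates must fall by a factor $\poly(K)$ over every $K$ coordinates, and we do not know whether that loss is necessary.

Our lower bounds let $n$ tend to infinity after the other parameters are fixed, and it would be useful to find the smallest graphs on which they hold. Theorem~\ref{thm:matchings} also uses an accuracy that is inverse polynomial in $\Delta$. It leaves open whether $\poly(\Delta)$ classical queries suffice to estimate $\frac1n\ln Z(G)$ to within a small constant.

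\end{document}
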